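# A Cube-Root Law for Speculative Updating in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedSU saves communication by extrapolating parameters linearly, with the aim of staying on the trajectory of fully synchronized training. We determine how much any protocol with this aim can save. Consider two clients with convex $L$-smooth losses, one full-batch step of size $1/L$ per round, $T$ rounds and $d\ge T$ parameters. Let $\sigma\in[0,1]$ measure how much the clients' curvatures differ. Keeping a data-free server within one initial update length of the synchronized trajectory takes $dT(\sigma+1/T)^{1/3}$ bits, up to a factor $O(\log d)$. The lower bound holds for all randomized interactive protocols with unlimited local computation. The upper bound combines linear speculation with checks at random times. It extends to any number of clients and deterministic local steps under a corresponding similarity condition. We also prove that deterministic FedAvg on arbitrary smooth convex losses, with a fixed number of local steps of size at most $1/L$, stays within one initial update length of a path with $O(T^{2/3})$ linear pieces. A version of this bound covers non-convex losses with bounded updates and limited negative curvature.**

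## I. Introduction

Synchronization is a major cost of federated learning (FL). Yu et al. [1] observed that the parameters trained by FedAvg [2] move almost linearly for long periods. Their method, FedSU, extends such a period by reapplying the last synchronized update. It resumes synchronization when the accumulated error exceeds a threshold, which by default is the size of one update. The goal is to retain the trajectory of FedAvg, and hence its accuracy, while transmitting less.

The analysis in [1] concerns convergence and does not bound the communication. Three questions therefore remain. Why should the trajectory be linear? Could a more elaborate predictor do much better? And how much communication is needed to check a prediction?

We answer them by determining the communication complexity of following the trajectory. Let $\tau\ge1$ be the allowed error, in units of a bound on the update length. Let $\sigma$ be the client dissimilarity (Assumption 2), and let $\beta$ bound the negative curvature times the step size (Assumption 1). Table I gives the result.

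**TABLE I:** Bits that are necessary and, up to a factor $O(\log d)$, sufficient. There are two clients, each taking one full-batch step of size $1/L$ per round, and $d\ge T\ge C\tau$ for an absolute constant $C$.

| Losses | The server outputs | Bits |
|---|---|---|
| convex, $\sigma\le1/\tau$ | every round's model | $dT\big((\sigma+1/T)/\tau^2\big)^{1/3}$ |
| convex, $\sigma\le1/\tau$ | the final model | $d+dT(\sigma/\tau^2)^{1/3}$ |
| identical, possibly non-convex, $\beta\le1/\tau$ | every round's model | $dT\big((\beta+1/T)/\tau^2\big)^{1/3}$ |

At $\tau=1$ the first row covers every pair of smooth convex losses. It has two notable ends.

When $\sigma\le1/T$, linear speculation needs $O(T^{2/3})$ transmissions of a model, whereas parameter freezing [3] needs the equivalent of $\Omega(T)$. In the worst case no higher-order, learned or randomized predictor improves on linear speculation by more than a logarithmic factor.

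When $\sigma$ is a constant, the trajectory still has a description of $\tilde O(dT^{2/3})$ bits, yet finding even its last point takes $\Omega(dT)$ bits. A linear trajectory alone therefore does not imply that synchronization can be skipped.

The upper bounds hold more generally, for any number of clients and local steps. All results assume full participation and deterministic local training.

## II. Background

### A. Federated Learning Setting

There are $n$ clients and a server without data. In each round, client $i$ takes $K$ gradient steps of size $\eta$ on losses $f_{i,1},\dots,f_{i,K}$. These losses are the same in every round, which covers full-batch training and a fixed sequence of mini-batches. Let $\Phi_i(x)\in\mathbb R^d$ be the result of starting from $x$. FedAvg is the iteration
$$x_0=0,\qquad x_{t+1}=\Phi(x_t),\qquad \Phi=\frac1n\sum_i\Phi_i .$$
Its updates are $u_t=x_t-x_{t+1}$. We write
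$$\mathcal D(x,x')=\|x-x'\|^2-\|\Phi(x)-\Phi(x')\|^2 .$$

**Assumption 1. (Curvature and Bounded Updates)** *Every loss $f$ is differentiable, and both $\eta f+\frac\beta2\|\cdot\|^2$ and $\frac\ell2\|\cdot\|^2-\eta f$ are convex. Here $0<\ell\le1$, $0\le\beta\le\ell$ and $K\beta\le1$. Lengths are scaled so that $\|u_t\|\le1$ for all $t$.*

Thus $\ell=\eta L$. For convex losses ($\beta=0$) the map $\Phi$ is nonexpansive, so $\|u_0\|\le1$ suffices.

A protocol *tracks* FedAvg if, with probability at least $2/3$, the server outputs points $\hat x_t$ with $\|\hat x_t-x_t\|\le\tau$ for all $t\le T$. It *finds the final model* if this holds for $t=T$. We use the standard model of communication complexity [4]. Each client knows its own losses, local computation and shared randomness are free, and the cost is the worst-case number of bits sent.

### B. Earlier Work and Its Limitations

Freezing [3], error feedback [5] and lazy aggregation [6] skip or delay small changes. Predictive coding of updates is surveyed in [7]. The guarantees in this line of work concern convergence, and they do not say how many bits the original trajectory requires. Communication lower bounds such as [8], [9] concern finding a minimizer, which is a different task.

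The closest precedent for our linearity bound is Savaré's regularity theory [10], which gives time regularity of order $3/2$ for convex evolution inequalities; see also [11]. That is the source of the exponent $2/3$ for gradient flows. FedAvg, however, need not follow the gradient of any function [12]. For convex losses its round map is averaged [13], which bounds $\sum_t\|u_{t+1}-u_t\|^2$. That bound yields $O(T^{3/4})$ linear pieces at $\tau=1$.

Our protocol uses familiar components: a drift correction as in SCAFFOLD [14], refreshed at random times as in loopless SVRG [15] and ProxSkip [16]. Random evaluation times are also known to gain half an order in solving differential equations [17], with constants that depend on the horizon and the Lipschitz constant. Our error bound for the checks does not grow with the horizon, and we show that no protocol does substantially better.

The hard instance uses a maximum over exponentially many separated directions, a device from generalization lower bounds [18], [19]. It also uses the discrepancy method for many inner products [4], [20].

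**Objective.** We seek matching bounds on the number of bits, with no restriction on the predictor or the compressor.

## III. Motivation

### A. Why FedAvg Trajectories Are Piecewise Linear

On convex losses, FedAvg cannot turn without slowing down. The following lemma makes this precise, with a correction for negative curvature. It requires no similarity between the clients. Put $\omega=30K\beta$.

**Lemma 1. (Turning Costs Speed)** *Under Assumption 1, let $a<b$, $h=b-a$ and $\Delta=\|u_a\|^2-\|u_b\|^2+2\omega h$. Then $\Delta\ge0$ and*
$$\|x_b-(x_a-hu_a)\|\le2(1+K\ell)\,h\sqrt\Delta .$$

*Proof.* For a round started at $x$, let $z^{i,k}$ be the point of client $i$ before step $k$, and let $g^{i,k}=\eta\nabla f_{i,k}(z^{i,k})$. On such arrays use the inner product $[g,g']=\frac1n\sum_{i,k}\langle g^{i,k},g'^{i,k}\rangle$, with norm $|\cdot|$. Then $z=x\mathbf 1-Sg$, where $S$ sums the earlier steps of the same client and $\|S\|\le K$. The round's update is $u=\frac1n\sum_{i,k}g^{i,k}$, so $\|u-u'\|^2\le K|g-g'|^2$.

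*Step 1: comparing two rounds.* In one local step, let $v$ be the difference of two inputs and $\gamma$ the difference of their scaled gradients. Cocoercivity of $\eta\nabla f+\beta I$ gives
$$\|\gamma\|^2\le(\ell-\beta)\langle\gamma,v\rangle+\beta\ell\|v\|^2\le\ell\langle\gamma,v\rangle+2\beta\ell\|v\|^2 .$$
Hence $\|v-\gamma\|^2\le(1+4\beta)\|v\|^2-\|\gamma\|^2/\ell$. Each local step is $(1+\beta)$-Lipschitz, so $\|v\|^2\le e^2\|x-x'\|^2$ throughout the round. Summing over steps and averaging over clients,
$$|g-g'|^2\le\ell\big(\mathcal D(x,x')+\omega\|x-x'\|^2\big),\qquad |z-z'|^2\le7.5K\|x-x'\|^2. \tag{1}$$

Let $z_t,g_t$ be the arrays of round $t$, and put $c=K\ell$. By (1),
$$0\le|g_{t+1}-g_t|^2/\ell\le\|u_t\|^2-\|u_{t+1}\|^2+\omega .$$
It follows that $\Delta\ge\omega h$, that $\|u_a\|^2-\|u_t\|^2\le\Delta$ for $a\le t\le b$, and that
$$\sum_{t=a}^{b-1}|g_{t+1}-g_t|^2\le\ell\Delta,\qquad\sum_{t=a}^{b-1}\|u_{t+1}-u_t\|^2\le c\Delta. \tag{2}$$

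*Step 2: comparing with round $a$.* Define
$$\delta_t=u_t-u_a,\qquad r_t=\sum_{s=a}^{t-1}\delta_s,\qquad V=\sum_{t=a+1}^b\|\delta_t\|^2,\qquad P=h\Delta .$$
We have $x_a-x_t=(t-a)u_a+r_t$ and $x_{a+1}-x_{t+1}=x_a-x_t+\delta_t$. Expanding the squares,
$$\mathcal D(x_a,x_t)=(t-a)\big(\|\delta_t\|^2+\|u_a\|^2-\|u_t\|^2\big)+\|r_t\|^2-\|r_{t+1}\|^2 .$$
The last two terms telescope to a nonpositive sum, because $r_{a+1}=0$. With (1) and $\omega h^3\le hP$, this gives
$$\sum_{t=a+1}^b|g_t-g_a|^2\le\ell h(V+2P). \tag{3}$$

*Step 3: convexity around a cycle.* The function $F(z)=\frac1n\sum_{i,k}\eta f_{i,k}(z^{i,k})$ satisfies
$$F(z')\ge F(z)+[g,z'-z]-\tfrac\beta2|z'-z|^2 .$$
Add this inequality for $(z,z')=(z_a,z_b)$ and for all pairs $(z_{t+1},z_t)$ with $a\le t<b$. The function values cancel, and (1) gives
$$\sum_{t=a}^{b-1}[g_{t+1}-g_a,\,z_t-z_{t+1}]\le7.5K\beta h^2\le P/4 .$$
Substitute $z_t-z_{t+1}=u_t\mathbf 1+S(g_{t+1}-g_t)$. By Cauchy–Schwarz, (2) and (3),
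$$\sum_{t=a}^{b-1}\langle\delta_{t+1},u_t\rangle\le P/4+c\sqrt{P(V+2P)} .$$
On the other hand,
$$2\langle\delta_{t+1},u_t\rangle=\|\delta_t\|^2-\big(\|u_a\|^2-\|u_{t+1}\|^2\big)-\|u_{t+1}-u_t\|^2,$$
and (2) gives $\|\delta_b\|^2\le cP$. Combining these facts,
$$V+2P\le(3.5+2c)P+2c\sqrt{P(V+2P)} .$$
Solving this quadratic inequality gives $\sqrt{V+2P}\le2(1+c)\sqrt P$. The error to be bounded is $\|r_b\|\le\sqrt{hV}$. □

Now consider the whole-vector form of FedSU's rule, applied to the exact trajectory. From round $a$ it predicts $x_a-(t-a)u_a$. It restarts at the first round in which the error exceeds $\tau$.

**Theorem 1. (Linearity of FedAvg)** *Under Assumption 1, for any $\tau>0$, the number of restarts in $T$ rounds is at most*
$$\big(2(1+K\ell)T/\tau\big)^{2/3}\,(1+60K\beta T)^{1/3}.$$

*Proof.* Let the completed periods have lengths $h_j$, and let $\Delta_j$ be as in Lemma 1. Each period satisfies
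$$\Big(\frac{\tau}{2(1+K\ell)}\Big)^{2/3}<h_j^{2/3}\Delta_j^{1/3}.$$
Also $\sum_jh_j\le T$ and $\sum_j\Delta_j\le1+2\omega T$. Sum over $j$ and apply Hölder's inequality. □

Freezing has no such guarantee. Take a linear loss with $u_t=d^{-1/2}(1,\dots,1)$. If half the coordinates stay frozen for $\lceil3\tau\rceil$ rounds, the error vector changes by more than $2\tau$. Tracking by freezing therefore requires $\Omega(dT/\tau)$ scalar updates once $T\ge\lceil3\tau\rceil$.

### B. Insight and Challenges

Theorem 1 says that a party who knows the trajectory can describe it cheaply. If the clients are identical, any one of them can do so. Otherwise we let one client produce an accurate substitute for the trajectory and describe that instead.

**Challenges.** First, a client's local updates are biased, and a small bias can accumulate over $T$ rounds. Second, a lower bound must handle clients who know their losses everywhere and may exchange arbitrary messages. Secs. IV and VI address these in turn.

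## IV. Solution

In this section the losses are convex, so $\mathcal D\ge0$. Client 1 acts as the predictor. The quantity it does not know is the correction $\Psi=\Phi-\Phi_1$.

### A. Measuring Client Dissimilarity

**Assumption 2. (Dissimilarity)** *For all $x,x'$, $\ \|\Psi(x)-\Psi(x')\|^2\le\sigma\,\mathcal D(x,x')$.*

To interpret this, let $K=1$ and let $f$ be the average loss. Cocoercivity gives
$$\mathcal D(x,x')\ge\eta\langle\nabla f(x)-\nabla f(x'),x-x'\rangle. \tag{4}$$
Assumption 2 therefore holds in each of the following cases.

- There are two clients with $f_i=f_0+\varphi_i$, where $f_0$ is convex and each $\eta\varphi_i$ is convex and $\sigma$-smooth. This follows from cocoercivity of $\nabla\varphi_i$. Taking $f_0=0$ shows that *every* pair of convex losses obeying Assumption 1 satisfies the assumption with $\sigma=1$.
- The Hessians satisfy $(1-\sqrt\sigma)\nabla^2f\preceq\nabla^2f_1\preceq(1+\sqrt\sigma)\nabla^2f$.
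- The loss $f$ is $\mu$-strongly convex, $f-f_1$ is $\delta$-smooth, and $\sigma=\eta\delta^2/\mu$.

The assumption does not bound the difference between the clients' gradients themselves.

### B. Speculation with Random Checks

A *check* is one synchronized round started from a point $y$ chosen by client 1. Because of rounding, it returns $\hat\Phi(y)$, where $\|\hat\Phi(y)-\Phi(y)\|\le\nu$. Put
$$\hat\Psi=\hat\Phi-\Phi_1,\qquad\nu=\frac1{1000T},\qquad p=\min\Big\{1,\ \max\big\{1/T,\ 20(\sigma/\tau^2)^{1/3}\big\}\Big\}.$$
The parties share independent coins $\xi_1,\xi_2,\ldots\sim\mathrm{Bernoulli}(p)$.

**Algorithm 1: Speculative updating with random checks**

1. Set $y_0=0$ and check round 0. Set $y_1=\hat\Phi(y_0)$ and $\psi=\hat\Psi(y_0)$.
2. For $t=1,\dots,T-1$:
   - If $\xi_t=0$, client 1 sets $y_{t+1}=\Phi_1(y_t)+\psi$ without communication.
   - If $\xi_t=1$, it checks $y_t$, sets $y_{t+1}=\Phi_1(y_t)+\psi+(\hat\Psi(y_t)-\psi)/p$, and then replaces $\psi$ by $\hat\Psi(y_t)$.
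3. After each check, client 1 computes its iterates up to the next check. It splits these rounds into the fewest intervals on which $y_t$ is within $\tau/2$ of an affine function of $t$. It sends these functions to the server, which uses their values as $\hat x_t$.

The factor $1/p$ lets a check compensate, in expectation, for all unchecked rounds.

### C. Tracking Analysis

**Theorem 2. (Tracking Guarantee)** *Suppose Assumptions 1 and 2 hold with $\beta=0$, $1\le\tau\le T$ and $\sigma\tau\le1$. With probability at least $2/3$, all of the following hold:*

- *$\|y_t-x_t\|\le\tau/4$ and $\|\hat x_t-x_t\|\le3\tau/4$ for all $t\le T$.*
- *The number $N$ of checks is $O\big(1+T(\sigma/\tau^2)^{1/3}\big)$.*
- *At most $N+1+\big(8(1+K\ell)T/\tau\big)^{2/3}$ affine functions are sent.*

*Proof.* Let $e_t=y_t-x_t$. If $p=1$, nonexpansiveness gives $\|e_t\|\le t\nu\le\tau/4$. So assume $p<1$. Then $p\ge20\sigma$, because $\sigma\tau\le1$.

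Let $\pi(t)$ be the last checked round before $t$. For $t\ge1$,
$$y_{t+1}=\hat\Phi(y_t)+(\xi_t/p-1)\big(\hat\Psi(y_t)-\hat\Psi(y_{\pi(t)})\big).$$
Let $\vartheta$ be the first time at which $\|e_t\|>\tau/4$, or $T$ if there is none. Put $D_t=\mathcal D(y_t,x_t)\mathbf 1_{t<\vartheta}$, so that $D_0=0$.

The second term of the recursion has conditional mean zero. Split it by inserting $\Psi(x_t)$ and $\Psi(x_{\pi(t)})$, and apply Assumption 2. For $1\le t<\vartheta$ this gives
$$\begin{aligned}\mathbb E\big[\|e_{t+1}\|^2\mid\xi_1,\dots,\xi_{t-1}\big]\le{}&\|e_t\|^2-D_t+\nu\tau+17\nu^2/p\\&+\frac{4\sigma}p\big(D_t+D_{\pi(t)}+\mathcal D(x_t,x_{\pi(t)})\big).\end{aligned} \tag{5}$$

For $s\ge1$, the event $\pi(s+j)=s$ has probability $p(1-p)^{j-1}$. It is independent of $D_s$, which depends only on $\xi_1,\dots,\xi_{s-1}$. Hence $\mathbb E\sum_tD_{\pi(t)}\le\mathbb E\sum_tD_t$. Since $8\sigma/p\le1$, the terms involving $D$ in (5) have a nonpositive expected sum.

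The remaining term telescopes at each fixed lag $j$:
$$\sum_{s\ge0}\mathcal D(x_{s+j},x_s)\le\|x_j-x_0\|^2\le j^2 .$$
We also have $\mathcal D(x_j,x_0)\le2\|x_j-x_0\|\,\|u_j-u_0\|\le4j$. Treating the case $\pi(t)=0$ separately,
$$\mathbb E\sum_t\mathcal D(x_t,x_{\pi(t)})\le\sum_{j\ge1}(1-p)^{j-1}(4j+pj^2)\le6/p^2 .$$
Summing (5) up to $\vartheta$, and using $\|e_1\|\le\nu$, yields
$$\mathbb E\|e_\vartheta\|^2\le24\sigma/p^3+T(\nu\tau+17\nu^2/p)\le0.005\,\tau^2 .$$
By Markov's inequality, some error exceeds $\tau/4$ with probability at most $0.08$.

For every value of $p$, Markov's inequality also gives $N\le1+5pT$ with probability at least $0.8$. Suppose both good events hold. By Theorem 1, the rounds split into at most $1+(8(1+K\ell)T/\tau)^{2/3}$ intervals on which $x_t$ is within $\tau/4$ of an affine function. The same functions fit $y_t$ within $\tau/2$. Cutting at the checks adds at most $N$ intervals, and step 3 uses no more intervals than this partition. Finally, $\|\hat x_t-x_t\|\le\tau/2+\tau/4$. □

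## V. Implementation

**Finite precision.** All vectors are rounded to a grid of spacing $\nu/\sqrt d$, which changes them by at most $\nu/2$. In a check, both the starting point and the clients' results are rounded. The total error is at most $\nu$, because $\Phi$ is nonexpansive.

An individual client's result may be very large. Each client therefore sends its integer grid coordinates modulo a number of size $\mathrm{poly}(n,d,T)$. Before time $\vartheta$ the average result has norm at most $3T$, so the sum is recovered exactly. An affine function is sent as its interval and its two rounded end values, which keeps the server's error below $\tau$. The protocol aborts if it would exceed its message budget.

**Complexity analysis.** Every message has $O(d\log(ndT))$ bits. Under the hypotheses of Theorem 2, tracking therefore costs
$$O\Big(dT\Big(\frac{\sigma+(1+K\ell)^2/T}{\tau^2}\Big)^{1/3}\log(ndT)\Big)$$
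bits per client. To find only the final model, omit step 3 and send $y_T$.

For identical clients with possibly non-convex losses, no checks are needed. One client applies the rule of Theorem 1 with tolerance $\tau/2$ and sends the rounded pair $(x_a,u_a)$ at each restart. This proves all upper bounds in Table I.

## VI. Optimality

**Theorem 3. (Lower Bounds)** *There is an absolute constant $C$ for which the following holds. Let $n=2$, $K=1$, $\ell=1$, $\tau\ge1$ and $d\ge T\ge C\tau$.*

*(a) Let $0\le\beta\le1/\tau$. A protocol that tracks FedAvg for all identical losses obeying Assumption 1 uses $\Omega\big(dT((\beta+1/T)/\tau^2)^{1/3}\big)$ bits.*

*(b) Let $0\le\sigma\le1/\tau$. A protocol that finds the final model for all convex losses obeying Assumptions 1 and 2 uses $\Omega\big(d+dT(\sigma/\tau^2)^{1/3}\big)$ bits.*

Identical losses have $\sigma=0$. So part (a) with $\beta=0$ and part (b) together give the first row of Table I.

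We construct losses on which gradient descent carries out a computation. A *clock* coordinate advances steadily. In each stage the two clients write private codewords into a *workspace*. A public convex *gate* then records the inner product of the underlying bit strings in a *ledger*. The workspace is reused, so every stage costs $\Omega(d)$ bits.

### A. The Hard Instance

Take $\eta=1$. The parameters are an integer $h$ with $10\le h\le T/100$, a number $0<\kappa\le1/h$, and a number $0<\zeta\le\zeta_0$. Here $\zeta_0\le1/8$ is a small absolute constant. In the convex instances $\kappa=1/T$. Set
$$k=\lfloor T/(100h)\rfloor,\quad\rho=\sqrt{\kappa h^3},\quad\alpha=\zeta\rho,\quad m=\lfloor d/3\rfloor,\quad b=\lfloor m/6\rfloor .$$
Write $x=(s,w,v)$, with clock $s\in\mathbb R$, workspace $w=(w^1,w^2)\in\mathbb R^{2m}$ and ledger $v\in\mathbb R^k$. The remaining coordinates are unused.

**Codewords.** The Gilbert–Varshamov bound at relative distance $1/4$ gives vectors $c(A)\in\mathbb R^m$, indexed by $A\in\{0,1\}^b$, with squared norm $1/2$ and pairwise inner products at most $1/4$. The pairs $(c(A),c(B))$ are unit vectors with pairwise inner products at most $3/4$. Let $\mathcal A$ be the set of pairs with $A\cdot B=1\pmod2$.

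The inputs are strings $A_1,\dots,A_k$ for client 1 and $B_1,\dots,B_k$ for client 2. Put $\phi_j=(c(A_j),c(B_j))$.

**Private terms.** Let $s_j=15jh$. Define a path $\gamma=(\gamma^1,\gamma^2)$ that equals $0$ for $s\le2h$, equals $\alpha\phi_j$ on $[s_j-10h,s_j+2h]$, and is constant after the last of these intervals. Across each gap, take convex combinations using a fixed smooth step function. Then $\gamma^i$ depends only on the input of client $i$, and
$$\|\gamma\|\le\alpha,\qquad\|\gamma'\|=O(\alpha/h),\qquad\|\gamma''\|=O(\alpha/h^2).$$
Fix a smooth cutoff $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$, and define
$$R_i(x)=-\frac1h\langle\gamma^i(s),w^i\rangle\,\chi(\|w^i\|/\rho).$$
The $ss$, $sw$ and $ww$ blocks of $\nabla^2R_i$ have norms
$$O(\alpha\rho/h^3)=O(\zeta\kappa),\qquad O(\alpha/h^2)=O\big(\zeta\sqrt{\kappa/h}\big),\qquad O\big(\alpha/(h\rho)\big)=O(\zeta/h).$$
Put $\Lambda=\mathrm{diag}(\kappa/16,\ I/h,\ 0)$. For an absolute constant $C_0$ we therefore have
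$$-C_0\zeta\Lambda\preceq\nabla^2R_i\preceq C_0\zeta\Lambda. \tag{6}$$
Also $|\partial_sR_i|=O(\zeta\kappa h)=O(\zeta)$. Choose $\zeta_0$ so that $C_0\zeta_0\le1/4$ and $|\partial_sR_i|\le1/32$.

**Public terms.** Let $q(s)=s^2/(32T)$ and $\theta=h^2/(8T\alpha)$. For $j\le k$ and $\phi\in\mathcal A$, define the *gate piece*
$$E_{j,\phi}(x)=q(s)-\frac{(s-s_j)^2}{32T}+\theta\big(\langle\phi,w\rangle-0.8\alpha-v_j\big).$$
This function is affine, since the terms in $s^2$ cancel. Let $E$ be the maximum of $q(s)$ and all gate pieces. Its Moreau envelope
$$H(x)=\min_{\bar x}\big\{E(\bar x)+\|x-\bar x\|^2/4\big\}$$
is convex and $\frac12$-smooth. The client losses and their average are
$$f_i=-\frac s2+q(s)+\frac{\|w\|^2}{2h}+H+2R_i,\qquad f=\frac{f_1+f_2}2. \tag{7}$$

**The assumptions hold.** With $\kappa=1/T$, the quadratic terms in (7) have Hessian $\Lambda$. By (6), each $f_i$ is convex and 1-smooth. The origin minimizes $E$, so $\nabla H(0)=0$ and $\|u_0\|=1/2$.

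Next, $\Psi=\nabla R_1-\nabla R_2$. Let $z=x-x'$. From (6) and $\|\Lambda\|=1/h$,
$$\|\Psi(x)-\Psi(x')\|^2\le\frac{4C_0^2\zeta^2}h\,z^\top\Lambda z .$$
From (4) and (6), $\mathcal D(x,x')\ge\frac12z^\top\Lambda z$. Hence Assumption 2 holds whenever
$$\zeta\le\zeta_0\sqrt{\sigma h}. \tag{8}$$

### B. Dynamics of the Hard Instance

**Lemma 2. (The Ledger Records Inner Products)** *Run gradient descent on $f$ from the origin, with $\kappa=1/T$. After $T$ steps, $v_j=0$ if $\phi_j\notin\mathcal A$, and $v_j\ge\alpha/40$ if $\phi_j\in\mathcal A$.*

*Proof.* At the current point $x=(s,w,v)$, write $g=\nabla H(x)=(g_s,g_w,g_v)$ and $\bar x=x-2g=(\bar s,\bar w,\bar v)$. Then $g\in\partial E(\bar x)$, so $g$ is a convex combination of the gradients of the pieces active at $\bar x$.

*The clock.* If $0\le s\le T$, then $|g_s|\le(T+2|g_s|)/(16T)$, and so $|g_s|\le1/14$. The increment of $s$ differs from $1/2$ by at most $\frac1{16}+\frac1{14}+\frac1{16}<\frac14$. By induction, the clock advances by between $1/4$ and $3/4$ in each of the $T$ steps. In particular it passes $s_k+2h$.

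*The gate acts locally.* Since $g_v\le0$, the ledger is nondecreasing and $\bar v\ge v\ge0$. An active gate piece has value at least $q(\bar s)$, which means
$$\theta\big(\langle\phi,\bar w\rangle-0.8\alpha-\bar v_j\big)\ge\frac{(\bar s-s_j)^2}{32T}. \tag{9}$$
It follows that $\langle g_w,\bar w\rangle\ge0$, and hence $\|\bar w\|\le\|\bar w+2g_w\|=\|w\|$.

While $\|w\|\le\alpha$, the cutoff has no effect and the next workspace value is
$$w^+=w-g_w-\frac{w-\gamma(s)}h=\Big(\frac12-\frac1h\Big)w+\frac12\bar w+\frac1h\gamma(s). \tag{10}$$
This is a convex combination of vectors of norm at most $\alpha$, so $\|w\|\le\alpha$ holds throughout.

By (9), a piece with index $j$ can then be active only if $(\bar s-s_j)^2\le0.8h^2$, which implies $|s-s_j|\le h$. We call the rounds with $|s-s_j|\le h$ *window $j$*. The coordinate $v_j$ changes only in this window.

*Loading the workspace.* At least $9h$ rounds have $s\in[s_j-10h,s_j-h)$. In these rounds $g_w=0$ and $\gamma(s)=\alpha\phi_j$. By (10), window $j$ therefore begins with $\|w-\alpha\phi_j\|\le2\alpha e^{-9}\le\alpha/100$.

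Inside the window, let $\iota\ge0$ be the current increment of $v_j$. It equals $\theta$ times the total weight of the gate pieces in $g$, so $\|g_w\|\le\iota$. By (10), throughout the window,
$$\|w-\alpha\phi_j\|\le\alpha/100+v_j. \tag{11}$$

*Case $\phi_j\notin\mathcal A$.* Suppose $v_j=0$ in some round of the window. By (11), $\langle\phi,w\rangle\le0.76\alpha$ for all $\phi\in\mathcal A$. Together with (9),
$$0.8\alpha\iota\le\langle g_w,\bar w\rangle\le\langle g_w,w\rangle\le0.76\alpha\iota .$$
Thus $\iota=0$, and $v_j$ remains zero.

*Case $\phi_j\in\mathcal A$.* Suppose the final value of $v_j$ is below $\alpha/40$. Then throughout the window $\bar v_j=v_j+2\iota\le0.05\alpha$, and (11) gives $\|\bar w-\alpha\phi_j\|\le0.06\alpha$. In rounds with $|s-s_j|\le h/3$ we obtain
$$E_{j,\phi_j}(\bar x)-q(\bar s)\ge0.09\,\theta\alpha-\frac{(h/3+1)^2}{32T}>0 .$$
The piece $q$ is then inactive, so $\iota=\theta$. There are at least $h/2$ such rounds. They raise $v_j$ by at least $\theta h/2=\alpha/(16\zeta^2)\ge\alpha$, which is a contradiction. □

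### C. Proof of Theorem 3

Let $C_1$ be a sufficiently large absolute constant, and take $C$ large in terms of $C_1$. Let $M$ be the number of bits used by the protocol. We draw the inputs uniformly and fix the protocol's randomness so that it succeeds on at least $2/3$ of them.

*Part (a).* Give both clients all the strings and the same loss $f$.

If $\beta\le1/T$, use (7) with no gate pieces and with
$$\zeta=\zeta_0,\qquad\kappa=1/T,\qquad h=\lceil C_1(\tau^2T)^{1/3}\rceil .$$
If $\beta>1/T$, use $f=-s/2+\|w\|^2/(2h)+R_1+R_2$ with
$$\zeta=\zeta_0,\qquad h=\lceil C_1(\tau^2/\beta)^{1/3}\rceil,\qquad\kappa=\min\{\beta,1/h\}.$$
In both cases $C_1\tau\le h\le T/100$ and $\alpha\ge\zeta_0C_1\tau\ge10\tau$. The clock estimate and the recursion (10) hold with $g_w=0$. In the second case, (6) gives $-\beta I\preceq\nabla^2f\preceq I$, and every update has norm at most $3/4+2\alpha/h\le1$. So Assumption 1 holds in both cases.

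As in Lemma 2, $\|w-\alpha\phi_j\|\le\alpha/100$ throughout window $j$. Given a successful output, choose a round whose reported clock is within $h/2$ of $s_j$. Such a round exists, and it lies in window $j$. Its reported workspace is within $0.11\alpha$ of $\alpha\phi_j$. Distinct pairs of codewords are at distance at least $1/\sqrt2$, so this identifies $\phi_j$.

A successful transcript thus determines all $2bk$ input bits. Hence $M\ge2bk-1=\Omega(dT/h)$, as claimed.

*Part (b).* The bound $\Omega(d)$ follows from the identical linear losses $-\langle\phi,w\rangle$, because the final workspace $T\phi$ identifies the pair $\phi$. For the second term, assume $\sigma>0$ and use (7) with
$$\kappa=1/T,\qquad h=\lceil C_1(\tau^2/\sigma)^{1/3}\rceil,\qquad\zeta=\zeta_0\min\{1,\sqrt{\sigma h}\}.$$
We may assume $T\ge5000h$, since otherwise $\Omega(d)$ already proves the claim. Then $k\ge50$, and (8) holds.

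Since $\sigma\tau\le1$, we have $\zeta h\ge\zeta_0C_1\tau$. For large $C_1$ this gives
$$k\alpha^2\ge\zeta^2h^2/200\ge64000\,\tau^2 .$$
Threshold each reported ledger coordinate at $\alpha/80$. By Lemma 2, a successful output then gives the bits $A_j\cdot B_j\bmod2$ with at most $(80\tau/\alpha)^2\le k/10$ errors.

It remains to show that this requires $\Omega(bk)$ bits. The protocol partitions the inputs into at most $2^M$ rectangles $\mathcal R$, and the output is constant on each. For $J\subseteq\{1,\dots,k\}$, let $X_J=(-1)^{\sum_{j\in J}A_j\cdot B_j}$. Once the inputs outside $J$ are fixed, $X_J$ is a Hadamard matrix of order $2^{b|J|}$, whose operator norm is $2^{b|J|/2}$. This gives Lindsey's bound
$$\big|\mathbb E[\mathbf 1_{\mathcal R}X_J]\big|\le2^{-b|J|/2}.$$

By Fourier inversion, the probability of lying in $\mathcal R$ and having a prescribed vector of inner products is at most $2^{-k}\sum_J|\mathbb E[\mathbf 1_{\mathcal R}X_J]|$. A Hamming ball of radius $k/10$ has at most $2^{0.47k}$ points. Bound the terms with $|J|\le k/10$ by $\Pr(\mathcal R)$, and the others by Lindsey's bound. Summing over the ball around each output and over all rectangles,
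$$\frac23\le2^{0.47k}\,2^{-k}\big(2^{0.47k}+2^M\,2^k\,2^{-bk/20}\big).$$
The first term contributes $2^{-0.06k}\le1/8$. Therefore $M\ge bk/20-0.47k-1=\Omega(dT/h)$. □

## VII. Conclusion

For two convex clients in the setting of Table I, staying within one update length of synchronized training requires a fraction $(\sigma+1/T)^{1/3}$ of the full communication, up to a logarithmic factor. The term $1/T$ is the cost of describing the trajectory, and linear speculation attains it. The term $\sigma$ is the cost of checking predictions against the other client's data, and random checks attain it.

The lower bounds concern reproducing the model, so they do not limit methods that reach a different model of equal quality. We have not treated fresh mini-batch noise, tolerances above $1/\sigma$, or protocols for clients that are both non-convex and dissimilar. The optimal dependence on the numbers of clients and local steps is also not determined here.
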